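\documentclass[11pt]{article}
\usepackage[a4paper,textwidth=15cm,textheight=25cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\hfill\rule{0.5em}{0.5em}\par\medskip}
\newcommand{\bF}{\overline{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\re}{Re}

\title{On the number of crossings between the reliability functions of parallel systems with comparable hazard rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the crossings between the reliability functions of two parallel systems, each with $n$ independent exponential components. Descartes' rule of signs gives a bound that is exponential in $n$. We prove that the largest possible number is $n^{1+o(1)}$ when the hazard rates within each system may differ by at most a fixed factor $\rho>1$. The number is nevertheless not linear: at least of order $n\log n$ crossings can occur with rates arbitrarily close to each other. If each system is allowed one large rate, as many sign changes occur in the criterion for the star transform order between systems whose rates are ordered by majorization.
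\end{abstract}

\section{Introduction}
Many comparisons between lifetimes are statements about crossings. The usual stochastic order forbids two reliability functions to cross. The star transform order allows one crossing after any change of the time scale, and the convex transform order of van Zwet~\cite{VZ} allows two after any affine change of time (see Shaked and Shanthikumar~\cite{SS07}). To compare the members of a family of lifetimes, it is therefore important to know how often their reliability functions can cross.

For parallel systems with independent exponential components, Kochar and Xu~\cite{KX09} proved that a homogeneous system precedes any heterogeneous one of the same size in the convex transform order. Yu~\cite{Yu} obtained the star transform order for all order statistics. Less is known when both systems are heterogeneous. Arab, Hadjikyriakou and Oliveira~\cite{AHO1} showed that, for two components, majorization of the hazard rates gives the star transform order but not the convex transform order conjectured in \cite{KX09}. They extended the non-comparability to larger systems in \cite{AHO2}, and asked in \cite{AHO1} whether the star transform order persists. The method of \cite{AHO1} expands the reliability functions into exponentials and applies Descartes' rule of signs. With $n$ components there are about $2^{n+1}$ exponentials, although there are only $2n$ parameters. The Wronskian bound of Koiran, Portier and Tavenas~\cite[Theorem 12]{KPT} for sums of products of sparse polynomials is also exponential in the number of factors. We know of no published result giving the true growth of the number of crossings.

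This paper determines that growth, up to a factor $n^{o(1)}$, when the rates within each system differ by at most a fixed factor $\rho>1$, or even by a factor $n^{o(1)}$. Corollary~\ref{cor:main} shows that the largest number of crossings is $n^{1+o(1)}$. A count of parameters would suggest a linear bound, but Theorem~\ref{thm:lower} produces $\frac1{36}n\log n-O(n)$ crossings with rates as close to each other as we wish. After adding one component with a large rate to each system, we obtain as many sign changes in the criterion for the star transform order under majorization. So the single sign change found in \cite{AHO1} for two components does not extend even to a bound linear in $n$.

Both bounds rest on the fact that the poles of $1/(e^z-1)$ form an arithmetic progression. For the lower bound, we make the $k$-th pole produce about $n/k$ crossings. For the upper bound, too many crossings would mean that a convolution with short support almost annihilates a measure carried by the logarithms of the integers. We exclude this by a dimension count for functions concentrated in time and frequency, in the manner of Landau~\cite{La}, combined with sieve weights of Selberg type as used by Goldston, Pintz and Y{\i}ld{\i}r{\i}m~\cite{GPY}.

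\section{Preliminaries}
Throughout, $X$ and $Y$ are the lifetimes of parallel systems with $n$ independent exponential components, with hazard rates $\lambda_1,\ldots,\lambda_n$ and $\theta_1,\ldots,\theta_n$. Thus
$$
F_X(x)=\prod_{i=1}^n(1-e^{-\lambda_ix}),\qquad F_Y(x)=\prod_{i=1}^n(1-e^{-\theta_ix}),\qquad x>0.
$$
We write $\bF=1-F$ and, for $a>0$,
$$
V(x)=\bF_Y(x)-\bF_X(ax).
$$
The star transform order $X\leq_\ast Y$ means that $\bF_Y^{-1}(\bF_X(x))/x$ is increasing. It holds if and only if, for every $a>0$, the function $V$ changes sign at most once, and then in the order ``$-,+$'' (see \cite[Theorem 3]{AHO1}). It is implied by the convex transform order.

\begin{definition}
\begin{enumerate}
\item With both vectors arranged increasingly, we write $\lambda\prec\theta$ if $\sum_{i\leq k}\lambda_i\geq\sum_{i\leq k}\theta_i$ for $k\leq n$, with equality for $k=n$.
\item The spread of a system is the ratio between its largest and its smallest rate.
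\item $Z(n,\rho)$ is the supremum of the number of distinct positive zeros of $V$, over all $a>0$ and all pairs of systems with $n$ components and spreads at most $\rho$ such that $V\not\equiv0$.
\end{enumerate}
\end{definition}

The letters $C$ and $c$ denote positive absolute constants, which may change from one occurrence to the next. For a function or a measure $\varphi$ we put $\widetilde\varphi(s)=\int e^{st}\varphi(t)\,dt$ and $\widehat\varphi(\tau)=\widetilde\varphi(i\tau)$. The space of functions in $L^2(\R)$ with $\widehat\varphi$ supported in $[-T,T]$ is denoted by $PW_T$. The orthogonal projection onto it is convolution with $s_T(t)=\sin(Tt)/(\pi t)$.

We shall use Newton's form $\sum_j\varphi[w_1,\ldots,w_{j+1}]\prod_{l\leq j}(w-w_l)$ of the interpolating polynomial. For real nodes, a divided difference of order $j$ is bounded in modulus by the maximum of $|\varphi^{(j)}|/j!$ on their convex hull. We also need two results on linear combinations. The first is classical (see \cite[Theorem 7]{KPT}), and the second is the Tur\'an--Nazarov inequality~\cite{Na}.

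\begin{theorem}\label{thm:wr}
Let $y_1,\ldots,y_n$ be smooth real functions on an interval. If none of the Wronskians $W(y_1,\ldots,y_r)$, $r\leq n$, has a zero there, then every nontrivial real linear combination of these functions has at most $n-1$ zeros there.
\end{theorem}

\begin{theorem}\label{thm:tn}
Let $p(\tau)=\sum_{j=1}^nb_je^{it_j\tau}$, with $t_j$ real. If $J$ is a bounded interval and $E\subset J$ has positive measure, then $\sup_J|p|\leq(C|J|/|E|)^{n-1}\sup_E|p|$.
\end{theorem}

Finally, we quote three standard facts from number theory. The first is in Montgomery and Vaughan~\cite{MV}, and the others are in Tenenbaum~\cite[Chapters III.3 and III.6]{Te}.

\begin{theorem}\label{thm:nt}
\begin{enumerate}
\item $\int_{-T}^T|\sum_{k\leq T}b_kk^{i\tau}|^2\,d\tau\leq CT\sum_{k\leq T}|b_k|^2$ for all complex $b_k$.
\item If $g\geq0$ is multiplicative and at most $4$ on prime powers, then for $x\geq2$ we have $\sum_{k\leq x}g(k)\leq C\frac{x}{\log x}\sum_{k\leq x}\frac{g(k)}k$.
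\item If $z$ is large enough and $x\geq z^2$, the number of positive integers up to $x$ with no prime factor $p\leq z$ lies between $cx/\log z$ and $Cx/\log z$.
\end{enumerate}
\end{theorem}

\section{Main results}
For $n=2$ and $\lambda\prec\theta$, Theorem~10 of \cite{AHO1} shows that $V$ changes sign at most once. We first show how different the situation is for large $n$.

\begin{theorem}\label{thm:lower}
Let $n\geq2$. The function $V$ can have at least $\frac1{36}n\log n-Cn$ sign changes in $(0,+\infty)$ under either one of the following restrictions:
\begin{enumerate}
\item $a=1$, and all the $2n$ rates lie within a prescribed factor $\rho>1$ of each other;
\item $\lambda\prec\theta$, with a suitable $a>0$ and no restriction on the spreads.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Let $m$ be the largest even integer with $2m\leq n-1$. Put $b(x)=x/(e^x-1)$ and $r(w)=w^2/(1+w^2)$. The partial fraction expansion of the hyperbolic cotangent gives
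\begin{equation}\label{eq:pf}
b(2\pi x)=1-\pi x+2\sum_{k\geq1}r(x/k).
\end{equation}

\emph{Step 1. An oscillating function.} For $w>0$ define
$$
R(w)=\re\frac{w^m}{(w+i)^{2m}}=\Big(w+\frac1w\Big)^{-m}\cos(2m\arctan w).
$$
As $m$ is even, $R$ is a rational function of $w^2$. It vanishes at $0$ and at $\infty$, and its only pole is at $w^2=-1$, of order at most $2m$. The functions with these properties form a space of dimension $2m-1$. With $\mathcal D=w\frac{d}{dw}$, the functions $\mathcal D^jr$, $1\leq j\leq2m-1$, lie in this space and have poles of distinct orders. Hence $R=p(\mathcal D)r$ for a real polynomial $p$ of degree less than $2m$ with $p(0)=0$. Integration by parts gives
$$
\frac\pi2\,p(1)=\int_0^\infty\frac{R(w)}{w^2}\,dw=\frac12\re\int_\R\frac{w^{m-2}}{(w+i)^{2m}}\,dw=0,
$$
where the last integral is computed by closing the contour in the upper half-plane. So $p(\mathcal D)$ annihilates $1-\pi x$, and \eqref{eq:pf} yields
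\begin{equation}\label{eq:sumR}
p(\mathcal D)\,[b(2\pi x)]=2\sum_{l\geq1}R(x/l).
\end{equation}

\emph{Step 2. Counting sign changes.} Let $k$ be an integer with $1\leq k\leq\sqrt m/6$, let $|x-k|\leq\frac14$, and put $A_l=x/l+l/x$. If $d=|l-k|\geq1$, then $kl-x^2$ has the sign of $l-k$ and modulus at least $7kd/16$. Moreover $l\leq2kd$ and $x^2+k^2\leq41k^2/16$. Therefore
$$
\frac{A_l}{A_k}-1=\frac{(l-k)(kl-x^2)}{l(x^2+k^2)}\geq\frac{d}{12k^2},
$$
and
$$
\sum_{l\neq k}\Big(\frac{A_k}{A_l}\Big)^m\leq2\int_0^\infty\Big(1+\frac{t}{12k^2}\Big)^{-m}dt=\frac{24k^2}{m-1}<1.
$$
Whenever $\cos(2m\arctan(x/k))=\pm1$, the sum in \eqref{eq:sumR} thus has the sign of this cosine. The argument of the cosine increases by at least $16m/(41k)$ on $[k-\frac14,k+\frac14]$, which gives at least $\frac m{9k}-2$ sign changes. Summing over $k$, we obtain at least $\frac1{18}m\log m-Cm$ sign changes, which is the number claimed. They are witnessed by strict inequalities at finitely many points, so they survive any sufficiently good pointwise approximation.

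\emph{Step 3. The systems.} Replace $\mathcal D$ in \eqref{eq:sumR} by the difference operator $\varphi(x)\mapsto(\varphi(e^\sigma x)-\varphi(x))/\sigma$. For small $\sigma>0$, this gives a function $\sum_{j=1}^{2m}c_jb(\lambda_jx)$, with $\lambda_j=2\pi e^{(j-1)\sigma}$, that retains the sign changes. Put $\theta_j=\lambda_j(1+\varepsilon c_j)$. Then
$$
\lim_{\varepsilon\to0}\frac1\varepsilon\sum_{j=1}^{2m}\log\frac{1-e^{-\theta_jx}}{1-e^{-\lambda_jx}}=\sum_{j=1}^{2m}c_jb(\lambda_jx).
$$
For small $\varepsilon$, the two systems therefore cross as often as required. Adding components of rate $2\pi$ to both systems does not affect the sign of $F_X-F_Y$. This proves part~1.

For part~2, take such systems with $n-1$ components, with rates $\lambda'$ and $\theta'$ all within a factor $3/2$ of each other. For large $\beta$ define
$$
a=\frac{\sum_i\lambda_i'+\beta}{\sum_i\theta_i'+2\beta},\qquad\lambda=\frac1a(\lambda',\beta),\qquad\theta=(\theta',2\beta).
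$$
The two vectors have the same sum, and their last coordinates are the largest. Since $a\to\frac12$ as $\beta\to\infty$, we eventually have $\lambda_i'/a>\theta_j'$ for all $i,j$. Hence $\lambda\prec\theta$. Finally, $F_X(ax)$ and $F_Y(x)$ converge to the distribution functions of the systems with rates $\lambda'$ and $\theta'$, so the sign changes persist.
\end{proof}

We turn to the upper bound. Define
$$
G(z)=-z^2\frac{d^2}{dz^2}\log(1-e^{-z})=\Big(\frac{z/2}{\sinh(z/2)}\Big)^2.
$$
For $\re z>0$ we have $G(z)=z^2\sum_{k\geq1}ke^{-kz}$ and $|G(z)|\leq(|z|/\re z)^2$. For $|z|<2\pi$ we have $G(z)=\sum_jg_jz^{2j}$, where $g_j=(1-2j)B_{2j}/(2j)!$ and the $B_{2j}$ are the Bernoulli numbers. In particular $|g_j|\geq(2\pi)^{-2j}$.

\begin{theorem}\label{thm:upper}
Let $n\geq2$ and $\rho\geq1$. Let $u(x)=\sum_ic_iG(\lambda_ix)$ have at most $n$ terms, with real $c_i$ not all zero and distinct $\lambda_i\in[1/\rho,1]$. Then the number of positive zeros of $u$ is at most
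$$
Cn(\log n)^{22}\rho^C\exp\big(C\sqrt{\log n\,\log\rho}\,\big).
$$
\end{theorem}

The proof needs five lemmas. We put $t_i=-\log\lambda_i\in[0,\log\rho]$. As a Vandermonde matrix is invertible, we may and shall normalize $u$ so that
\begin{equation}\label{eq:norm}
\max_{0\leq j<n}\Big|\sum_ic_i\lambda_i^{2j}\Big|=1.
\end{equation}
The $c_i$ may then be huge if some rates are close. The first lemma lets us ignore this.

\begin{lemma}\label{lem:int}
Let $0<\delta\leq\frac12$. If $\varphi$ is holomorphic and $|\varphi|\leq A$ within distance $\delta$ of $[0,\log\rho]$, then $|\sum_ic_i\varphi(t_i)|\leq(2\rho^2/\delta)^nA$. In particular,
\begin{equation}\label{eq:ub}
|u(z)|\leq(C\rho)^{2n}\qquad\mbox{if }|z|\leq1\mbox{ or }|\arg z|\leq\pi/4.
\end{equation}
\end{lemma}

\begin{proof}
For $w\in[\rho^{-2},1]$, the function $\psi(w)=\varphi(-\frac12\log w)$ is bounded by $A$ on the disc with centre $w$ and radius $\delta w$. Hence $|\psi^{(j)}(w)|/j!\leq(\rho^2/\delta)^jA$. Interpolate $\psi$ at the nodes $\lambda_i^2$. The moduli of the coefficients of the $j$-th Newton basis polynomial add up to at most $2^j$. So \eqref{eq:norm} bounds the sum by $\sum_{j<n}(2\rho^2/\delta)^jA$. For \eqref{eq:ub}, take $\varphi(t)=G(ze^{-t})$ and $\delta=\frac12$.
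\end{proof}

\begin{lemma}\label{lem:ends}
The function $u$ has at most $Cn\log(2\rho)$ zeros in $(0,\frac12]$, and at most $n-1$ zeros in $[Cn\rho\log(2\rho),+\infty)$.
\end{lemma}

\begin{proof}
By \eqref{eq:norm} and Cauchy's inequality, $|u(z_0)|\geq(4\pi)^{-2n}$ at some point with $|z_0|=\frac12$. Each zero in $(0,\frac12]$ gives a Blaschke factor of the unit disc whose modulus at $z_0$ is at most $4/5$. The first claim now follows from \eqref{eq:ub}.

For the second, rescale so that the rates $\alpha_i=\rho\lambda_i$ lie in $[1,\rho]$, and let $x\geq Cn\log(2\rho)$. We have $G(\alpha x)=\alpha^2x^2y_\alpha(x)$ with $y_\alpha(x)=\sum_kke^{-k\alpha x}$, and
$$
(-1)^je^{\alpha x}y_\alpha^{(j)}(x)=\alpha^j+r_j(\alpha),\qquad r_j(\alpha)=\alpha^j\sum_{k\geq2}k^{j+1}e^{-(k-1)\alpha x}.
$$
For $j<n$ and complex $\alpha$ within distance $\frac12$ of $[1,\rho]$, the inequality $k\leq2^{k-1}$ gives $|r_j(\alpha)|\leq2(4\rho)^ne^{-x/2}$. The polynomial interpolating $r_j$ at $\alpha_1,\ldots,\alpha_r$ thus has coefficients of modulus at most $(C\rho)^{2n}e^{-x/2}<1/n$. Up to a nonzero factor, $W(y_{\alpha_1},\ldots,y_{\alpha_r})$ is therefore a Vandermonde determinant times $\det({\rm Id}+R)$, where all entries of $R$ have modulus less than $1/n$. It does not vanish, and Theorem~\ref{thm:wr} applies.
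\end{proof}

The main difficulty lies between these two ranges. The next two lemmas do not involve $u$. In both, $\Lambda$ exceeds a sufficiently large absolute constant, and
\begin{equation}\label{eq:cond}
y\geq3\Lambda,\qquad K=e^{y+3\Lambda},\qquad T\geq K^2.
\end{equation}
With $\mu$ the M\"obius function and $\delta_t$ the unit mass at $t$, we define
\begin{equation}\label{eq:nu}
\omega_k=\sum_{d\mid k}\mu(d)\Big(1-\frac{\log d}\Lambda\Big)_+^5,\qquad
\nu=\sum_{|\log k-y|\leq3\Lambda}\frac{\omega_k}{\sqrt k}\,\delta_{\log k-y},\qquad I=[-\Lambda,\Lambda].
\end{equation}

\begin{lemma}\label{lem:sieve}
We have $\displaystyle\int_I|\nu*s_T|^2\,dt\geq cT$ and $\displaystyle\int_{-T}^T|\widehat\nu|^4\,d\tau\leq C\,\frac{T\log T}\Lambda$.
\end{lemma}

\begin{proof}
Consider the integers $k$ with $|\log k-y|\leq\Lambda/2$ and no prime factor up to $e^\Lambda$. They have $\omega_k=1$. By Theorem~\ref{thm:nt}(3) and partial summation, the sum of their reciprocals is at least $c$. Let $t$ be within distance $1/T$ of $\log k-y$. The term of index $k$ in $\nu*s_T(t)$ is at least $T/(4\sqrt k)$. Since $|\omega_{k'}|\leq2\sqrt{k'}$ and $|\log k'-\log k|\geq|k'-k|/K$, the moduli of the other terms add up to at most $CK\log K\leq T/(8\sqrt K)$. The intervals just considered are disjoint and lie in $I$, so the first inequality follows.

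For the second, Perron's formula gives
\begin{equation}\label{eq:perron}
\omega_k=\frac{5!}{2\pi i}\int_{\re z=1}\omega_k(z)\,\frac{e^z}{z^6}\,dz,\qquad\omega_k(z)=\prod_{p\mid k}\big(1-p^{-z/\Lambda}\big).
\end{equation}
Fix $z$, and put $f(k)=|\omega_k(z)|$ and $g(k)=\prod_{p\mid k}\max(f(p),f(p)^2)$. Checking one prime at a time, we see that $f(kl)\leq\sqrt{g(k)g(l)}$ for all $k,l$. Also,
$$
g(p)\leq\min\big(2|z|\Lambda^{-1}\log p,\ 4,\ 1+3p^{-1/\Lambda}\big).
$$
Use these three bounds for $p\leq e^{\Lambda/|z|}$, for $e^{\Lambda/|z|}<p\leq e^\Lambda$ and for $p>e^\Lambda$, respectively. For $x\geq e^\Lambda$, Mertens' estimates give $\sum_{p\leq x}g(p)/p\leq\log(\Lambda^{-1}\log x)+4\log|z|+C$. The Euler product and Theorem~\ref{thm:nt}(2) then give
$$
\sum_{k\leq x}\frac{g(k)}k\leq C|z|^4\,\frac{\log x}\Lambda,\qquad\sum_{k\leq x}g(k)\leq C|z|^4\,\frac x\Lambda\qquad(x\geq e^\Lambda).
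$$
Using the first bound for $k\leq e^\Lambda$ and the second beyond, we find that $\sum g(k)/k\leq C|z|^4$ whenever $\log k$ is restricted to an interval of length $6\Lambda$.

Let $\nu_z$ be defined as $\nu$, with $\omega_k(z)$ in place of $\omega_k$. As $K^2\leq T$, Theorem~\ref{thm:nt}(1), applied to the square of the sum defining $\widehat\nu_z$, gives
$$
\int_{-T}^T|\widehat\nu_z|^4\leq CT\sum_{k_1k_2=k_3k_4}\ \prod_{j=1}^4\frac{f(k_j)}{\sqrt{k_j}},
$$
where $|\log k_j-y|\leq3\Lambda$ for each $j$. Every solution has the form $(k_1,k_2,k_3,k_4)=(d_1d_2,d_3d_4,d_1d_3,d_2d_4)$, and contributes at most $\prod_jg(d_j)/d_j$. Once $d_1\leq K$ is chosen, each of $\log d_2$, $\log d_3$, $\log d_4$ in turn is confined to an interval of length $6\Lambda$. The integral is therefore at most $CT|z|^{16}\Lambda^{-1}\log K$. Since $|z|^4|z|^{-6}$ is integrable on $\re z=1$, Minkowski's inequality and \eqref{eq:perron} complete the proof.
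\end{proof}

The functions in $PW_T$ that are concentrated on $I$ have about $2T\Lambda/\pi$ degrees of freedom. We now show that convolution with $\nu$ cannot suppress nearly all of them.

\begin{lemma}\label{lem:dim}
Let $\ell\geq1/T$, and let $\mathcal E\subset PW_T$ be a subspace of finite dimension $D\geq\frac{2T}\pi(\Lambda-5\ell)>0$. Assume that every $e\in\mathcal E$ satisfies
$$
\|e\|_{L^2(\R\setminus I)}\leq D^{-1/2}\|e\|_2,\qquad\|\nu*e\|_{L^2(I)}\leq D^{-1/2}\|e\|_2.
$$
Then $\Lambda^2\leq C\ell\log T$.
\end{lemma}

\begin{proof}
Let $P$, $Q$ and $\Pi$ be the orthogonal projections of $L^2(\R)$ onto $L^2(I)$, $PW_T$ and $\mathcal E$, and let $N$ be convolution with $\nu$. In terms of the Hilbert--Schmidt norm, the assumptions give $\|PN\Pi\|_\HS\leq1$ and $\|\Pi P\|_\HS^2\geq D-1$. Put $A_1=PNQ$ and $A_2=(Q-\Pi)P$, so that
$$
PNQP=PN\Pi P+A_1A_2.
$$
The operator $A_2$ is a contraction and $\|QP\|_\HS^2=2T\Lambda/\pi$. Hence
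$$
\|A_2A_2^*\|_\HS^2\leq\|A_2\|_\HS^2=\|QP\|_\HS^2-\|\Pi P\|_\HS^2\leq5T\ell.
$$
By Lemma~\ref{lem:sieve},
$$
\|A_1^*A_1\|_\HS^2=\|PNQN^*P\|_\HS^2\leq\|PNQN^*\|_\HS^2=\frac\Lambda\pi\int_{-T}^T|\widehat\nu|^4\leq CT\log T.
$$
The Cauchy--Schwarz inequality now gives $\|A_1A_2\|_\HS^2={\rm tr}(A_1^*A_1A_2A_2^*)\leq CT\sqrt{\ell\log T}$. On the other hand, again by Lemma~\ref{lem:sieve},
$$
\|PNQP\|_\HS^2=\int_I\int_I|\nu*s_T(t-t')|^2\,dt\,dt'\geq\Lambda\int_I|\nu*s_T|^2\geq c\Lambda T.
$$
Thus $c\Lambda T\leq2+CT\sqrt{\ell\log T}$, which proves the claim.
\end{proof}

We return to $u$. For a large absolute constant $B$, put
\begin{equation}\label{eq:par}
L=\log n,\qquad\ell=\log\rho+\frac1L,\qquad\Lambda=B\sqrt{\ell L}.
\end{equation}
Note that $\Lambda\geq B$. If $\Lambda\leq L$, then also $\Lambda\geq B^2\ell$ and $\rho\leq e^\Lambda\leq n$.

\begin{lemma}\label{lem:key}
There are absolute constants $B$ and $n_0$ such that, if $n\geq n_0$, $\Lambda\leq L$ and $3\Lambda\leq t^*\leq\log(nL^2)+5\Lambda$, then
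$$
\max_{|t-t^*|\leq4\Lambda}|u(e^t)|\geq\exp\big(-CnL^{21}e^{20\Lambda}\big).
$$
\end{lemma}

\begin{proof}
The constants $C$, $C_0$ and $C_1$ in this proof do not depend on $B$.

\emph{Step 1. Parameters.} Put $T_0=nL^6e^{8\Lambda}$. We choose $T$, $S=TL^5$ and $y$ as follows.
\begin{description}
\item[{\rm\textit{Case 1}. $e^{2t^*}<T_0L^{10}e^{6\Lambda}$:}] take $T=T_0L^{10}e^{12\Lambda}$ and $y=t^*$.
\item[{\rm\textit{Case 2}. $e^{2t^*}\geq T_0L^{10}e^{6\Lambda}$:}] take $T=T_0$ and $y=\log S-t^*$.
\end{description}
In both cases \eqref{eq:cond} holds, $T\geq nL^6$, and $S\leq nL^{21}e^{20\Lambda}\leq n^C$. Let $q=\lfloor T/L^4\rfloor$. Call a quantity \emph{moderate} if its modulus is at most $e^{Cq/L}$, and \emph{negligible} if it is at most $e^{-q+Cq/L}$. The numbers $e^{CnL}$ and $e^{T^2/S}$ are moderate. A negligible quantity times a moderate one is negligible.

We shall derive a contradiction from the assumption
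\begin{equation}\label{eq:small}
|u(e^t)|\leq e^{-(C_0+1)S}\qquad\mbox{for }|t-t^*|\leq4\Lambda,
\end{equation}
where $C_0$ is the constant in \eqref{eq:kappa} below.

\emph{Step 2. Smoothing the coefficients.} Let $\gamma(t)=(\frac12-\frac d{dt})\big(\sqrt{S/(4\pi)}\,e^{-St^2/4}\big)$, and define
$$
h(t)=\sum_ic_i\sqrt{\lambda_i}\,\gamma(t-t_i),\qquad M(s)=\sum_ic_i\lambda_i^{1/2-s}.
$$
Then $\widetilde h(s)=(s+\frac12)e^{s^2/S}M(s)$. Lemma~\ref{lem:int}, with $\delta=1/S$, gives
\begin{equation}\label{eq:h}
|h(t)|\leq e^{CnL}\exp\big(-S(|t|-\ell)_+^2/8\big).
\end{equation}
As $S\ell^2\geq TL^3$, the $L^2$ and $L^\infty$ norms of $h$ are moderate on $\R$ and negligible outside $[-2\ell,2\ell]$.

We also need a lower bound for $\widehat h$. Let $\eta=\max_{|\tau|\leq1}|M(i\tau)|$. By Theorem~\ref{thm:tn}, $|M(i\tau)|\leq C^n(1+|\tau|)^n\eta$ for all real $\tau$. The function $M(s)(1-s)^{-n}$ is bounded on $\re s\leq0$, and $e^{-\ell s}M(s)(1+s)^{-n}$ is bounded on $\re s\geq0$. By the Phragm\'en--Lindel\"of principle, both are bounded there by $C^n\eta$. Since \eqref{eq:norm} gives $|M(\frac12-2j)|=1$ for some $0\leq j<n$, we obtain $\eta\geq e^{-CnL}$. A second use of Theorem~\ref{thm:tn} shows that, for $C_1$ large enough, the set
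$$
E=\{\tau\in[-T,T]:|M(i\tau)|\leq e^{-C_1nL}\}
$$
has measure at most $1/\Lambda$. On $[-T,T]\setminus E$, the function $1/\widehat h$ is moderate.

\emph{Step 3. From $u$ to the integers.} Put $U(t)=e^{-t/2}u(e^t)$ and
$$
H_\pm(t)=\sum_{k\geq1}k^{-1/2}h(t\pm\log k).
$$
The exponential series of $G$ gives $\widetilde U(s)=\Gamma(s+\frac32)\zeta(s+\frac12)M(s)$ for $\re s>\frac12$. Define $\kappa_\pm(t)=\frac1{2\pi i}\int\widetilde\kappa_\pm(s)e^{-st}\,ds$, along any vertical line, from the entire functions
$$
\widetilde\kappa_+(s)=\frac{e^{s^2/S}}{\Gamma(s+\frac12)},\qquad
\widetilde\kappa_-(s)=2(2\pi)^{-s-1/2}\cos\Big(\frac{\pi s}2+\frac\pi4\Big)e^{s^2/S}.
$$
Then $\widetilde\kappa_\pm(s)\widetilde U(s)=\zeta(\frac12\pm s)\widetilde h(s)$, where the lower sign uses the functional equation of $\zeta$. Invert these transforms on $\re s=1$. For the lower sign the product is entire, because $\widetilde h(-\frac12)=0$, so we may move the line to $\re s=-1$. Expanding $\zeta$ in its Dirichlet series, we find $H_\pm=\kappa_\pm*U$.

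By Stirling's formula and the reflection formula, $|S^s/\Gamma(s+\frac12)|\leq e^{C|s|}$ on the lines $\re s=\pm S$. Integrating along these lines gives
\begin{equation}\label{eq:kappa}
|\kappa_-(t)|\leq e^{C_0S-S|t|},\qquad|\kappa_+(t)|\leq e^{C_0S-S|t+\log S|}.
\end{equation}
Hence both $|H_-(t)|$ and $|H_+(t-\log S)|$ are at most $\int e^{C_0S-S|r|}|U(t-r)|\,dr$. Take $B\geq C_0+1$ and $|t-t^*|\leq3\Lambda$. Using \eqref{eq:small} for $|r|\leq\Lambda$ and \eqref{eq:ub} for $|r|>\Lambda$, we bound the integral by $e^{CnL-S}$, which is negligible.

In Case~1 we use $H_-$. In Case~2 we use $H_+$, and replace $h(t)$ by $h(-t)$ and $E$ by $-E$, which preserves \eqref{eq:h} and the bound on $1/\widehat h$. In both cases,
$$
H(t)=\sum_{k\geq1}k^{-1/2}h(t+y-\log k)\quad\mbox{is negligible for }|t|\leq3\Lambda.
$$
With the weights in \eqref{eq:nu}, it follows that
$$
\sum_{k\geq1}\frac{\omega_k}{\sqrt k}\,h(t+y-\log k)=\sum_{d\leq e^\Lambda}\frac{\mu(d)}{\sqrt d}\Big(1-\frac{\log d}\Lambda\Big)^5H(t-\log d)
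$$
is negligible for $|t|\leq2\Lambda$. For such $t$, the terms with $|\log k-y|>3\Lambda$ have a negligible sum, by \eqref{eq:h}. We conclude that
\begin{equation}\label{eq:ann}
\nu*h\ \mbox{ is negligible on }[-2\Lambda,2\Lambda]\mbox{ and moderate on }\R.
\end{equation}

\emph{Step 4. A large subspace.} Put $T'=T(1-\ell/\Lambda)$, $\beta=T\ell/(q\Lambda)$ and
$$
\phi(t)=s_{T'}(t)\Big(\frac{\sin\beta t}{\beta t}\Big)^q.
$$
The transform $\widehat\phi$ is the convolution of the indicator of $[-T',T']$ with a symmetric probability density on $[-q\beta,q\beta]$. So $\phi\in PW_T$, and $\widehat\phi\geq\frac12$ on $[-T',T']$. Since $\beta\ell\geq L^4\ell^2/\Lambda\geq L\geq e$, the $L^1$ norm of $\phi$ is moderate on $\R$ and negligible outside $[-\ell,\ell]$.

Let $\mathcal V$ be the space of the functions $v(t)=\sum_jv_j\phi(t-j\pi/T')$, where $j$ runs over the integers with $|j\pi/T'|\leq\Lambda-3\ell$. Parseval's identity on $[-T',T']$ gives $\|v\|_2^2\geq\frac{T'}{4\pi}\sum_j|v_j|^2$. In particular the translates are independent, and
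$$
n^C\geq\dim\mathcal V\geq\frac{2T'}\pi(\Lambda-3\ell)-1\geq\frac{2T}\pi(\Lambda-5\ell).
$$
Let $v\in\mathcal V$ with $\|v\|_2=1$. Then $\sum_j|v_j|$ is moderate, so the $L^1$ norm of $v$ outside $[-\Lambda+2\ell,\Lambda-2\ell]$ is negligible. Consequently $|\widehat v|^2\leq\|v\|_1^2\leq3\Lambda$, and $\frac1{2\pi}\int_E|\widehat v|^2<\frac12$. By Step~2, $1/\|h*v\|_2$ is therefore moderate. On the other hand, \eqref{eq:h} shows that $\|h*v\|_{L^2(\R\setminus I)}$ is negligible, and \eqref{eq:ann} shows that $\|\nu*h*v\|_{L^2(I)}$ is negligible.

For $n\geq n_0$, the space $\mathcal E=h*\mathcal V\subset PW_T$ thus has the dimension of $\mathcal V$ and satisfies the assumptions of Lemma~\ref{lem:dim}. Hence $B^2\ell L=\Lambda^2\leq C\ell\log T\leq C\ell L$. This is false for $B$ large enough, so \eqref{eq:small} cannot hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
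Assume first that $n\geq n_0$ and $\Lambda\leq L$. The range not covered by Lemma~\ref{lem:ends} is contained in at most $CL$ intervals $[x_0,2x_0]$ with $\frac12\leq x_0\leq nL^2e^\Lambda$. Suppose that one of them contains the zeros $x_1,\ldots,x_J$. The map $z\mapsto z^2$ sends the sector $|\arg z|<\pi/4$ onto a half-plane. Dividing by the Blaschke factors of this half-plane and using \eqref{eq:ub}, we get
$$
|u(x)|\leq e^{CnL}\prod_{j=1}^J\frac{|x^2-x_j^2|}{x^2+x_j^2}\leq\exp\Big(CnL-\frac J4e^{-16\Lambda}\Big),\qquad x_0\leq x\leq e^{8\Lambda}x_0.
$$
Lemma~\ref{lem:key}, with $t^*=\log x_0+4\Lambda$, now gives $J\leq CnL^{21}e^{36\Lambda}$. Altogether, $u$ has at most $CnL^{22}e^{36\Lambda}$ positive zeros. As $\Lambda\leq B+B\sqrt{L\log\rho}$, this is the required bound.

In general, $n$ is only an upper bound for the number of terms, so it may be replaced by $\max(n,n_0,\lceil\rho^{2B^2}\rceil)$. If $n_0$ is large enough, this ensures $\Lambda\leq L$. When the replacement increases $n$, the bound just proved is at most $C\rho^C$.
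\end{proof}

We can now determine the growth of the number of crossings.

\begin{corollary}\label{cor:main}
For all $n\geq2$ and $\rho>1$,
$$
\frac1{36}\,n\log n-Cn\ \leq\ Z(n,\rho)\ \leq\ Cn(\log n)^{22}\rho^C\exp\big(C\sqrt{\log n\,\log\rho}\,\big).
$$
In particular, if $1<\rho_n\leq n^{o(1)}$, then $Z(n,\rho_n)=n^{1+o(1)}$ and $Z(n,\rho_n)/n\to\infty$. If $\rho\leq1+1/\log n$, then $Z(n,\rho)\leq Cn(\log n)^{22}$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, consider the intervals spanned by the numbers $a\lambda_i$ and by the numbers $\theta_i$. If they are disjoint, a comparison factor by factor shows that $V$ has no positive zero. Otherwise these $2n$ numbers lie within a factor $\rho^2$ of each other. The positive zeros of $V$ are those of $f(x)=\log F_X(ax)-\log F_Y(x)$, and
$$
-x^2f''(x)=\sum_{i=1}^nG(a\lambda_ix)-\sum_{i=1}^nG(\theta_ix).
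$$
As $V\not\equiv0$, the terms do not all cancel. After rescaling $x$, we apply Theorem~\ref{thm:upper} with $2n$ and $\rho^2$, and then Rolle's theorem twice.
\end{proof}

\begin{remark}
The number of crossings is invariant under a common change of time. So, for $a=1$, Corollary~\ref{cor:main} also holds for components with proportional hazards, provided the baseline cumulative hazard is an increasing homeomorphism of $(0,+\infty)$. This covers Weibull components with a common shape parameter.

The corollary can also be read as a statement on identification. For fixed $\rho>1$, the exact reliabilities at any $Z(n,\rho)+1=n^{1+o(1)}$ distinct positive times determine the lifetime distribution among systems with $n$ components and spread at most $\rho$. Yet there are sets of $\frac1{36}n\log n-O(n)$ times at which two different systems of this kind have the same reliabilities.
\end{remark}

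\begin{remark}[Open problems]
We have not determined the exact order of $Z(n,\rho)$. We conjecture that it is $n\log n$ for every fixed $\rho>1$. Our upper bound also deteriorates as the spread grows, and we do not know whether $n^{1+o(1)}$ remains valid for arbitrary rates. Finally, the convex transform order involves the functions $\bF_Y(x)-\bF_X(ax+b)$. The lower bound applies to this larger family, but the proof of the upper bound relies on invariance under dilations and covers only $b=0$.
\end{remark}

\end{document}
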